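# EFFECTIVE DOMAINS OF DUAL GAP FUNCTIONS IN VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which nonempty closed convex sets are effective domains of dual gap functions of solvable variational inequalities with a continuous mapping over $\mathbb R^n$, $n\ge2$. For pseudo-monotone mappings every such set occurs. For monotone mappings every such set occurs when $n$ is even. When $n$ is odd, the exceptions are exactly the bounded sets and the *rounded half-tubes*, such as the sum of a ray and a ball. Over a general closed convex set $X$, the dual gap function of a solvable monotone problem is finite on an unbounded subset of $X$, unless the recession cone of $X$ is a subspace of even dimension. We also show by examples that certain hypotheses of Zhou, Xiu, Wu and Luo cannot be deleted from their theorems on the subderivative, the largest error bound constant, and linear regularity. Two of these hypotheses become unnecessary if $X$ has interior points, the solution set is bounded, and either the mapping is monotone or $X$ contains no line.

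**Key words:** *dual gap function, effective domain, Fitzpatrick function, global error bound, linear regularity*

**Mathematics Subject Classification:** *47H05, 49J52, 90C33*

## 1 Introduction

Given a nonempty closed convex set $X\subseteq\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the *variational inequality problem* (VIP) asks for a point $x^*\in X$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in X. \tag{1.1}$$

All problems considered here have a nonempty solution set $X^*$ and a mapping that is continuous and pseudo-monotone on $X$. The solutions are then the minimizers over $X$ of the *dual gap function*

$$G(x)=\sup\{\langle F(y),x-y\rangle\mid y\in X\}.$$

Marcotte and Zhu [8] related error bounds for $G$ to weak sharpness of $X^*$. Zhang, Wang and Xiu [14] described $\partial G$ on the relative interior of $\operatorname{dom}G$. Zhou, Xiu, Wu and Luo [15] reached the relative boundary. Their formulas involve the tangent and normal cones to $\operatorname{dom}G$, and their expression for the largest error bound constant assumes a constraint qualification between $\operatorname{dom}G$ and $X$. They also proved that the error bound is equivalent to a linear regularity property, assuming among other things that $G$ is differentiable on $X^*$. This assumption keeps $X^*$ away from the boundary of the domain.

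These results lead to the question of what $\operatorname{dom}G$ can look like. If continuity and monotonicity of $F$ gave it a special structure, the hypotheses of [15] might hold automatically. For monotone problems, the restriction of $G$ to $X$ is a section of a Fitzpatrick function [7]. Borwein and Dutta [2] developed this viewpoint, and sufficient conditions for finiteness and computations of particular domains can be found in [1, 2, 3]. A realization problem for domains of subdifferentials is treated in [9]. In linear programming, Clark [4] proved that the primal and dual feasible sets cannot both be nonempty and bounded; see [5, 10] for convex programs. We know of no earlier description of the possible domains of $G$.

We give a complete description of the closed domains, and of the closures of all domains, when $X=\mathbb R^n$ and $n\ge2$. Pseudo-monotonicity imposes no restriction beyond convexity, and neither does monotonicity in even dimensions. In odd dimensions monotonicity excludes exactly two families of sets. For instance, a monotone problem over $\mathbb R^3$ can have as its domain a ray, a solid paraboloid, or a half-infinite circular cylinder with a flat end. It cannot have a ball, a cube, or the same cylinder with a hemispherical end. The obstruction to bounded domains extends to arbitrary $X$ and contains Clark's theorem.

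We then return to [15]. We show that the additional hypothesis in its subderivative formula, its constraint qualification, and its differentiability assumption cannot be deleted. The last two can be deleted if $\operatorname{int}X\neq\emptyset$, $X^*$ is bounded, and either $F$ is monotone or $X$ contains no line.

Section 2 collects definitions and known facts. Section 3 gives the constructions, the obstructions and the classification. Section 4 treats subderivatives, error bounds and linear regularity, and Section 5 concludes.

Our notation is standard. For a convex set $A$, we write $T_A(x)$ and $N_A(x)$ for the tangent and normal cones, $\operatorname{ri}A$ for the relative interior, $\delta(\cdot|A)$ for the indicator function, and $\sigma_A$ for the support function. If $A$ is closed, $A_\infty$ is its recession cone. The closed Euclidean unit ball is $\mathbb B$, and $e_1,\dots,e_n$ are the coordinate vectors. When convenient we split $x=(\hat x,x_n)\in\mathbb R^{n-1}\times\mathbb R$.

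## 2 Preliminaries

The mapping $F$ is *monotone* on $X$ if $\langle F(y)-F(x),y-x\rangle\ge0$ for all $x,y\in X$. It is *pseudo-monotone* on $X$ if, for all such $x,y$,

$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0 .$$

The product of a monotone mapping and a positive function is pseudo-monotone. The function $G$ is closed, convex and nonnegative on $X$, and Minty's lemma gives $X^*=\{x\in X\mid G(x)=0\}$; see [6]. We put

$$\Omega:=X\cap\operatorname{dom}G,\qquad L:=\{x\in\mathbb R^n\mid G(x)\le0\}.$$

Translating the problem translates $G$, so we may choose the origin freely.

We use the following facts about set-valued monotone operators on $\mathbb R^n$ [13, Chapter 12]. Every monotone operator has a maximal monotone extension. A monotone operator $T$ is maximal if and only if $T+\varepsilon I$ is onto for some, equivalently every, $\varepsilon>0$ (Minty's theorem). Maximal monotone operators have closed graphs and maximal monotone inverses. A continuous monotone mapping on $\mathbb R^n$ is maximal, and so is its sum with any maximal monotone operator.

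Let $D\subseteq\mathbb R^n$ be nonempty, closed and convex. A boundary point of $D$ is *regular* if $D$ has exactly one unit outer normal there.

**Definition 2.1.** The set $D$ is a *half-tube* with axis $e$, where $\|e\|=1$, if it is unbounded and $D\subseteq\mathbb R_+e+R\mathbb B$ for some $R>0$. A half-tube is *rounded* if it has interior points and the unit normals at its regular boundary points are dense in the hemisphere $\{q\mid\|q\|=1,\ \langle q,e\rangle\le0\}$.

A half-tube has $D_\infty=\mathbb R_+e$. Moreover, $\sigma_D(q)\le R\|q\|$ if $\langle q,e\rangle\le0$, and $\sigma_D(q)=+\infty$ otherwise. The set $\mathbb R_+e+\mathbb B$ is rounded. For $n\ge2$, polyhedral half-tubes and the set $\{x\mid\|\hat x\|\le1,\ x_n\ge0\}$ are not rounded.

We say that $q$ *separates* $x$ from $D$ if $\langle q,x\rangle>\sigma_D(q)$.

**Lemma 2.2.** *Let $x\notin D$.*

(i) *If $D$ contains no line, the set of vectors separating $x$ from $D$ has interior points.*

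(ii) *If $\operatorname{int}D\ne\emptyset$, the normal at some regular boundary point separates $x$ from $D$.*

*Proof.* (i) The closure of $\operatorname{dom}\sigma_D$ is the polar of the pointed cone $D_\infty$, so $\operatorname{dom}\sigma_D$ has an interior point $q_0$. Let $q_1$ separate $x$ from $D$. For small $t>0$, the vector $(1-t)q_1+tq_0$ also separates, and $\sigma_D$ is continuous there. Part (ii) is [12, Theorem 18.8]. □

Finally, we recall the three results of [15] examined in Section 4. None is used in our proofs. The subderivative at $\bar x\in\operatorname{dom}G$ is

$$dG(\bar x)(w)=\liminf_{w'\to w,\ t\downarrow0}\frac{G(\bar x+tw')-G(\bar x)}{t}.$$

Let $\alpha_{\max}$ be the supremum of all $\alpha\ge0$ such that $G\ge\alpha\operatorname{dist}(\cdot,X^*)$ on $X$. A *global error bound* holds if $\alpha_{\max}>0$. The pair $\{X,L\}$ is *linearly regular over $X$* if $\beta\operatorname{dist}(\cdot,X^*)\le\operatorname{dist}(\cdot,L)$ on $X$ for some $\beta>0$. The *Slater condition* means $\inf_{\mathbb R^n}G<0$. The *basic constraint qualification* (BCQ) at $x$ means $N_{\operatorname{dom}G}(x)\cap(-N_X(x))=\{0\}$.

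**(R1)** [15, Theorem 3.3]. Put

$$\pi(w):=\lim_{\delta\nearrow G(\bar x)}\sup\{\langle F(y),w\rangle\mid y\in X,\ \langle F(y),\bar x-y\rangle\ge\delta\}.$$

Then $dG(\bar x)=\pi$ on $T_{\operatorname{dom}G}(\bar x)$, provided that

$$\limsup_{w'\to w,\ w'\in T_{\operatorname{dom}G}(\bar x)}\pi(w-w')\le0,\quad\forall w\in T_{\operatorname{dom}G}(\bar x). \tag{2.1}$$

**(R2)** [15, Theorem 4.6]. Under the BCQ on $X^*$,

$$\alpha_{\max}=\inf\{dG(x^*)(w)\mid x^*\in X^*,\ w\in T_\Omega(x^*)\cap N_{X^*}(x^*),\ \|w\|=1\}. \tag{2.2}$$

**(R3)** [15, Theorem 4.10]. If $X$ is polyhedral, $G$ is differentiable on $X^*$ and the Slater condition holds, then the global error bound is equivalent to linear regularity of $\{X,L\}$ over $X$.

## 3 Effective Domains

We first construct mappings with a prescribed domain, and then show that the remaining sets cannot occur.

### 3.1 Constructions

In this subsection $X=\mathbb R^n$, and $D$ is a closed convex set containing $0$. We build the inverse of $F$ as the sum of two operators. One records the shape of $D$, and the other makes the sum invertible.

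Let $P$ be the projection onto $D$, and define

$$h(q):=\max_{x\in D}\{\langle q,x\rangle-\tfrac12\|x\|^2\},\qquad \Pi(q):=\int_0^1P(tq)\,dt .$$

The mapping $\Pi$ is $\frac12$-Lipschitz, takes values in $D$, and vanishes at $0$. Since $\nabla h=P$ and $h(0)=0$,

$$\langle q,\Pi(q)\rangle=h(q). \tag{3.1}$$

Firm nonexpansiveness of $P$ and Jensen's inequality give

$$\langle\Pi(q)-\Pi(p),q-p\rangle\ge\int_0^1\|P(tq)-P(tp)\|^2dt\ge\|\Pi(q)-\Pi(p)\|^2. \tag{3.2}$$

Let $T$ be a maximal monotone operator whose graph is a cone, and put $S:=T+\Pi$. Then $S$ is maximal monotone and $0\in S(0)$. Also, $\langle q,d\rangle\ge0$ whenever $d\in T(q)$.

**Lemma 3.1.** *The operator $S$ has the following properties.*

(i) *If $y\in S(q)$ and $x\in D$, then $\langle q,x-y\rangle\le\frac12\|x\|^2$.*

(ii) *If $d\in T(q)$, $\langle q,d\rangle=0$ and $t>0$, then $y_t:=td+\Pi(tq)\in S(tq)$ and*

$$\langle tq,x-y_t\rangle\ge t\big(\langle q,x\rangle-\sigma_D(q)\big),\quad\forall x\in\mathbb R^n.$$

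(iii) *If $S(q)\cap S(p)\ne\emptyset$, then $T(q)\cap T(p)\ne\emptyset$. If in addition $0\in\operatorname{ri}D$, then $q-p\perp D$.*

(iv) *If $y_k\in S(q_k)$, $y_k\to y$, $\|q_k\|\to\infty$ and $q_k/\|q_k\|\to v$, then $0\in T(v)$ and $\sigma_D(v)\le\langle v,y\rangle$.*

*Proof.* By (3.1), $\langle q,y\rangle\ge h(q)$ for $y\in S(q)$, which gives (i). Part (ii) holds because $\Pi(tq)\in D$.

For (iii), let $d+\Pi(q)=d'+\Pi(p)$ with $d\in T(q)$ and $d'\in T(p)$. Monotonicity of $T$ gives $\langle\Pi(q)-\Pi(p),q-p\rangle\le0$. By (3.2), $d=d'$ and $P(tq)=P(tp)$ for all $t\in[0,1]$. If $0\in\operatorname{ri}D$, then $P$ agrees near $0$ with the orthogonal projection onto $\operatorname{span}D$. Hence $q-p\perp D$.

For (iv), inequality (3.2) yields $\|\Pi(q_k)\|^2\le\langle q_k,\Pi(q_k)\rangle\le\langle q_k,y_k\rangle$. Thus $d_k:=y_k-\Pi(q_k)\in T(q_k)$ satisfies $d_k/\|q_k\|\to0$. The graph of $T$ is a closed cone, so $0\in T(v)$. Dividing (i) by $\|q_k\|$ gives $\langle v,x-y\rangle\le0$ for every $x\in D$. □

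**Lemma 3.2.** *Suppose that*

(A1) *$S(q)\cap S(p)\neq\emptyset$ implies $q=p$;*

(A2) *$\sigma_D(v)=+\infty$ whenever $v\ne0$ and $0\in T(v)$;*

(A3) *every $x\notin D$ is separated from $D$ by some $q$ for which there is $d\in T(q)$ with $\langle q,d\rangle=0$.*

*Then $F:=S^{-1}$ is a continuous monotone mapping on $\mathbb R^n$, with $F(0)=0$ and $\operatorname{dom}G=D$.*

*Proof.* By (A2) and Lemma 3.1(iv), $S^{-1}$ is bounded on bounded sets. Fix $y\in\mathbb R^n$. Minty's theorem provides $q_\varepsilon$ with $y-\varepsilon q_\varepsilon\in S(q_\varepsilon)$. Since $0\in S(0)$, monotonicity gives $\varepsilon\|q_\varepsilon\|\le\|y\|$. Hence the points $q_\varepsilon$ are bounded, and any cluster point $q$ as $\varepsilon\downarrow0$ satisfies $y\in S(q)$.

Thus $F$ is defined everywhere, and it is single-valued by (A1). It is locally bounded with closed graph, hence continuous. Lemma 3.1(i) shows that $G$ is finite on $D$. Lemma 3.1(ii) and (A3) show that it is infinite elsewhere. □

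**Theorem 3.3.** *Let $n$ be even. For every closed convex set $D\ni0$ there is a Lipschitz monotone mapping $F$ on $\mathbb R^n$ with $X^*=\{0\}$ and*

$$G(x)=\tfrac12\|x\|^2+\delta(x|D).$$

*Proof.* Take for $T$ an orthogonal skew-symmetric matrix. Then (A1) follows from Lemma 3.1(iii), (A2) is vacuous, and (A3) is the separation theorem. Since $\|S(q)-S(p)\|\ge\frac12\|q-p\|$, the mapping $F=S^{-1}$ is Lipschitz. By (3.1),

$$G(x)=\sup_q\{\langle q,x\rangle-h(q)\}.$$

The formula follows because $h$ is the conjugate of $\frac12\|\cdot\|^2+\delta(\cdot|D)$. □

In odd dimensions every skew-symmetric matrix is singular, and we also use nonlinear operators $T$.

**Theorem 3.4.** *Let $n\ge3$ be odd, and let $D$ be an unbounded closed convex set that is not a rounded half-tube. Then $D=\operatorname{dom}G$ for some continuous monotone mapping on $\mathbb R^n$ that has a zero.*

*Proof.* Assume $0\in\operatorname{ri}D$. We verify (A1)–(A3) in three cases.

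*Case 1: $D$ contains a line, with direction $u$.* Let $T$ be skew-symmetric with kernel $\mathbb Ru$. Since $\mathbb Ru\subseteq D$, condition (A2) holds, and Lemma 3.1(iii) gives (A1). Condition (A3) is the separation theorem.

*Case 2: $D$ contains no line and is not a half-tube.* Choose a unit vector $e\in D_\infty$. There is a unit vector $u\perp e$ with $\sigma_D(u)=+\infty$. Otherwise the projection of $D$ onto $e^\perp$ would be bounded. As $-e\notin D_\infty$, the function $\langle e,\cdot\rangle$ would then be bounded below on $D$, and $D$ would be a half-tube.

Choose orthonormal coordinates with $u=-e_1$ and $e=e_2$. Let the graph of $T$ consist of all pairs

$$q=(\alpha,-a,z),\qquad d=(a,\alpha+b,z),$$

where $\alpha\in\mathbb R$, $z\in\mathbb R^{n-2}$, $a,b\ge0$ and $ab=\|z\|^2$. This graph is a cone on which $\langle q,d\rangle=0$. For two of its points,

$$\langle q-\tilde q,d-\tilde d\rangle=a\tilde b+\tilde ab-2\langle z,\tilde z\rangle\ge2\|z\|\|\tilde z\|-2\langle z,\tilde z\rangle\ge0 .$$

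The equation $q+d=(r,s,2z)$ reduces to $\alpha=r-a$, $b-2a=s-r$ and $ab=\|z\|^2$. This system always has a solution with $a,b\ge0$. Hence $T$ is maximal monotone.

We have $T^{-1}(0)=\mathbb R_+u$, which gives (A2). The vector $d$ determines $q$ up to a multiple of $u$, and $u$ is not orthogonal to $D$. So Lemma 3.1(iii) gives (A1). Every separating vector satisfies $\langle q,e\rangle\le0$, and by Lemma 2.2(i) one can be chosen with $\langle q,e\rangle<0$. All such vectors lie in the domain of $T$, which proves (A3).

*Case 3: $D$ is a half-tube that is not rounded.* Let its axis be $e_n$. We claim that there are $u_0\in\mathbb R^{n-1}$ and $\varepsilon>0$ such that every $x\notin D$ is separated from $D$ by a vector

$$(u,-1)\quad\text{with}\quad\|u-u_0\|\ge\varepsilon. \tag{3.3}$$

If $\operatorname{int}D\ne\emptyset$, choose $u_0$ and $\varepsilon$ so that no $(u,-1)$ with $\|u-u_0\|<\varepsilon$ is normal to $D$ at a regular boundary point. Let $q$ be given by Lemma 2.2(ii). If $q_n<0$, rescale $q$. If $q_n=0$, use $tq-e_n$ with $t$ large, noting that $\sigma_D(tq-e_n)\le t\sigma_D(q)+R$.

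If $\operatorname{int}D=\emptyset$, then $D\subseteq w^\perp$ for some $w\neq0$, and $w_n=0$ because $e_n\in D$. Lemma 2.2(i) gives a separating vector $q$ with $q_n=-1$. Choose the sign of $w$ so that $\langle w,x\rangle\ge0$. Then $q+tw$ separates for every $t\ge0$, and any $u_0,\varepsilon$ will do. This proves the claim.

Now define the continuous, positively homogeneous mapping

$$\Phi_0(y):=\Big(\hat y,\ \min_{\|v\|\le1}\{\|v\|^2y_n-2\langle v,\hat y\rangle\}\Big),$$

where $v$ ranges over $\mathbb R^{n-1}$. If $y_n\ge z_n$ and $v$ attains the minimum for $y$, then

$$\langle\Phi_0(y)-\Phi_0(z),y-z\rangle\ge\|\hat y-\hat z-(y_n-z_n)v\|^2 .$$

Thus $\Phi_0$ is monotone. For $\|u\|\ge1$ we have $\Phi_0(u,\|u\|^2)=(u,-1)$, which is orthogonal to $(u,\|u\|^2)$.

Let $C$ be the invertible linear map $C(u,t)=(\varepsilon u-tu_0,t)$. Put $\Phi:=C\circ\Phi_0\circ C^\top$ and $T:=\Phi^{-1}$. Then $T$ is maximal monotone and its graph is a cone. Conditions (A1) and (A2) hold because $\Phi$ is single-valued and $\Phi(0)=0$. Every vector (3.3) equals $\Phi(d)$ for some $d\perp\Phi(d)$, which gives (A3). □

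A singular skew-symmetric $T$ may produce a monotone mapping that is defined only on a slab. After rescaling, this mapping has a pseudo-monotone extension to the whole space.

**Theorem 3.5.** *Let $n\ge3$ be odd, and let $D$ be a nonempty closed convex set containing no line. Then $D=\operatorname{dom}G$ for some continuous pseudo-monotone mapping on $\mathbb R^n$ that has a zero.*

*Proof.* Assume $0\in\operatorname{ri}D$. If $D=\{0\}$, let $J$ be an invertible skew-symmetric matrix of order $n-1$, and put $F(y)=(1+\|y\|^2)(J\hat y,y_n)$. This is a positive multiple of a monotone mapping, and

$$\langle F(y),x-y\rangle=(1+\|y\|^2)\big(\langle J\hat y,\hat x\rangle+y_n(x_n-y_n)\big).$$

Thus $G(0)=0$, and $G(x)=+\infty$ if $\hat x\ne0$. If $\hat x=0$ and $x_n\ne0$, take $y_n=x_n/2$ and $\|\hat y\|\to\infty$ to see that $G(x)=+\infty$.

Otherwise choose a unit vector $u\in\operatorname{span}D$ and a skew-symmetric $T$ with kernel $\mathbb Ru$ and norm one. Put

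$$a:=-\sigma_D(-u)<0,\qquad b:=\sigma_D(u)>0,\qquad U:=\{y\mid a<\langle u,y\rangle<b\},$$

where $a$ and $b$ may be infinite. The mapping $S$ is continuous, and it is injective by Lemma 3.1(iii). By invariance of domain it is a homeomorphism onto an open set. This set lies in $U$, since $\langle u,S(q)\rangle=\langle u,\Pi(q)\rangle\in[a,b]$.

In Lemma 3.1(iv) the only possibilities are now

$$v=u\ \text{ and }\ \langle u,y\rangle\ge b,\qquad\text{or}\qquad v=-u\ \text{ and }\ \langle u,y\rangle\le a. \tag{3.4}$$

Hence the range of $S$ is also closed in $U$, so it equals $U$. Let $Q:=S^{-1}:U\to\mathbb R^n$. When $y$ tends to a boundary point of $U$, we have $\|Q(y)\|\to\infty$. By (3.4), $Q(y)/\|Q(y)\|$ tends to $u$ at the upper boundary and to $-u$ at the lower boundary. Therefore

$$F(y):=\begin{cases}\mu(y)Q(y),&y\in U,\\ (1+\|y\|)u,&\langle u,y\rangle\ge b,\\ -(1+\|y\|)u,&\langle u,y\rangle\le a,\end{cases}\qquad\mu(y):=\frac{1+\|y\|}{1+\|Q(y)\|},$$

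is continuous on $\mathbb R^n$, and $F(0)=0$.

To check pseudo-monotonicity, let $\langle F(x),y-x\rangle\ge0$. If $x$ and $y$ lie in the same one of the three regions, the conclusion holds because $F$ is a positive multiple of a monotone mapping there. If they lie in different regions, the hypothesis forces $x\in U$. Then $y\notin U$, and $\langle F(y),y-x\rangle>0$.

Since $\|S(q)\|\le\frac32\|q\|$, we have $\mu\le\frac32$. For $x\in D$, Lemma 3.1(i) bounds $\langle F(y),x-y\rangle$ by $\frac34\|x\|^2$ on $U$, and this expression is nonpositive outside $U$. Hence $G(x)<+\infty$.

For $x\notin D$, Lemma 2.2(i) gives a separating vector $q\notin\mathbb Ru$. Put $y_t=S(tq)$. By (3.2), $\|\Pi(tq)\|^2\le t\sigma_D(q)$, so $\mu(y_t)\to\|Tq\|/\|q\|>0$ as $t\to\infty$. Lemma 3.1(ii) now yields $G(x)=+\infty$. □

### 3.2 Obstructions

Let $X$ again be any nonempty closed convex set. Assume that $F$ is monotone on $X$ and that $0\in X^*$. The set

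$$\mathcal G:=\{(y,p)\mid y\in X,\ p\in F(y)+N_X(y)\}$$

is monotone and contains $(0,0)$, so $\langle p,y\rangle\ge0$ on $\mathcal G$. Consider its Fitzpatrick function [7] and the convex domain of that function:

$$\varphi(x,r):=\sup_{(y,p)\in\mathcal G}\{\langle p,x\rangle+\langle r,y\rangle-\langle p,y\rangle\},\qquad\mathcal D:=\operatorname{dom}\varphi .$$

Monotonicity gives $\mathcal G\subseteq\mathcal D$. For $x\in X$ we have $\varphi(x,0)=G(x)$; compare [2]. For $x\notin X$ we have $\varphi(x,r)=+\infty$: take for $y$ the projection of $x$ onto $X$, and let $p=F(y)+s(x-y)$ with $s\to\infty$. Hence $\Omega=\{x\mid(x,0)\in\mathcal D\}$. The definition of $\varphi$ also gives

$$\langle q,y\rangle+\langle d,p\rangle\le c\ \text{ on }\mathcal G\quad\Longrightarrow\quad\varphi(td,tq)\le tc,\quad\forall t\ge0. \tag{3.5}$$

**Lemma 3.6.** *In this setting, suppose that $X^*$ is bounded.*

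(i) *If $\langle d,p\rangle\le0$ for all $(y,p)\in\mathcal G$, then $d=0$.*

(ii) *If $\sigma_\Omega(q)<+\infty$, there is $d$ such that $\langle q,x\rangle+\langle d,r\rangle\le\sigma_\Omega(q)$ for all $(x,r)\in\mathcal D$.*

*Proof.* In (i), implication (3.5) gives $\mathbb R_+d\subseteq X^*$, so $d=0$. It follows by separation that $0$ is interior to the projection of $\mathcal D$ onto the second factor. This projection is the effective domain of the concave function

$$\psi(r):=\sup\{\langle q,x\rangle\mid(x,r)\in\mathcal D\}.$$

Since $\psi(0)=\sigma_\Omega(q)$ is finite, $\psi$ is proper and has a supergradient $-d$ at $0$ [12, Theorems 7.2 and 23.4]. This proves (ii). □

**Theorem 3.7.** *Let $X$ be nonempty, closed and convex. There is a solvable VIP on $X$ with a continuous monotone mapping and bounded $\Omega$ if and only if $X_\infty$ is a linear subspace of even dimension.*

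*Proof.* Suppose that $\Omega$ is bounded, and assume $0\in X^*$. Let $\mathcal B$ be the convex cone of all $(q,d)$ for which $\langle q,x\rangle+\langle d,r\rangle$ is bounded above on $\mathcal D$. By (3.5),

$$(q,d)\in\mathcal B\ \Longrightarrow\ \mathbb R_+(d,q)\subseteq\mathcal D. \tag{3.6}$$

In particular, $(0,d)\in\mathcal B$ implies $\mathbb R_+d\subseteq\Omega$, and hence $d=0$.

By Lemma 3.6(ii), every $q$ is the first component of an element of $\mathcal B$. Adding an element with first component $-q$ shows that the second component is unique. Thus $\mathcal B$ is the graph of an additive, positively homogeneous map, that is, of a matrix $A$. Applying the functional $(q,Aq)$ to the ray $\mathbb R_+(A\tilde q,\tilde q)\subseteq\mathcal D$ gives

$$\langle q,A\tilde q\rangle+\langle Aq,\tilde q\rangle\le0,\quad\forall q,\tilde q .$$

Replacing $q$ by $-q$ shows that $A$ is skew-symmetric.

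Now $\langle q,x-Ar\rangle$ is bounded above on $\mathcal D$ for each $q$, so $x-Ar$ is bounded on $\mathcal D$. Therefore $X$ lies within a bounded distance of the range of $A$. Conversely, (3.6) shows that this range is contained in $X$. Hence $X_\infty$ is the range of $A$, which has even dimension.

For the converse, let $V=X_\infty$ be a subspace of even dimension. Put $F(x)=Mx$, where $M$ is skew-symmetric with range $V$. Then $G=\delta(\cdot|V^\perp)$, and $\Omega=X^*=X\cap V^\perp$ is nonempty and compact. □

**Remark 3.8.** Let $X=\mathbb R^n_+$ and $F(x)=Mx+b$ with $M$ skew-symmetric. Then $\Omega=\{x\ge0\mid Mx+b\ge0\}$. For the optimality system of a linear program in symmetric form, this is the product of the primal and dual feasible sets. Theorem 3.7 therefore contains Clark's theorem [4].

The second obstruction depends on the shape of the boundary of the domain.

**Theorem 3.9.** *Let $n\ge2$ and $X=\mathbb R^n$, and let $F$ be continuous and monotone with a zero. If $D:=\operatorname{cl}\operatorname{dom}G$ is a rounded half-tube, then $n$ is even.*

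*Proof.* Assume $F(0)=0$ and $D\subseteq\mathbb R_+e_n+R\mathbb B$. Write $F=(\hat F,F_n)$ and $H=\{q\mid q_n\le0\}$. By (3.5),

$$\sup_z\langle d,F(z)\rangle<+\infty\ \Longrightarrow\ d\in\mathbb R_+e_n. \tag{3.7}$$

Let $\mathcal K$ be the cone of all limits

$$(d,q,c)=\lim_{k}\varepsilon_k\big(y_k,\ F(y_k),\ \langle F(y_k),y_k\rangle\big),\qquad\varepsilon_k\downarrow0 .$$

For $(d,q,c),(\tilde d,\tilde q,\tilde c)\in\mathcal K$ and $z\in\mathbb R^n$, we have

$$\langle q,z\rangle+\langle d,F(z)\rangle\le c, \tag{3.8}$$

$$\langle q,d\rangle=0,\qquad\langle q,\tilde d\rangle+\langle d,\tilde q\rangle\le0. \tag{3.9}$$

Indeed, (3.8) is the limit of $\varepsilon_k\langle F(y_k)-F(z),y_k-z\rangle\ge0$. The equality in (3.9) holds because $\varepsilon_k^2\langle F(y_k),y_k\rangle\to0$. The inequality follows by taking $z=\tilde y_k$ in (3.8) and multiplying by $\tilde\varepsilon_k$.

*Step 1. Let $q\in H$. If $q_n<0$ or $\sup F_n>0$, there is $(d,q,c)\in\mathcal K$ with $c\le R\|q\|$.*

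Let $\mathcal P$ be the set of all limits

$$(q,c)=\lim_k\frac{\big(F(y_k),\ \langle F(y_k),y_k\rangle\big)}{\|F(y_k)\|},\qquad\|F(y_k)\|\to\infty .$$

It is closed by a diagonal argument. Its elements satisfy $\|q\|=1$ and $0\le\sigma_D(q)\le c$, because $\langle F(y_k),z-y_k\rangle\le G(z)$ for $z\in\operatorname{dom}G$.

For $x\notin D$, choose $y_k$ with $\langle F(y_k),x-y_k\rangle\to+\infty$. For large $k$,

$$0\le\langle F(y_k),y_k\rangle\le\langle F(y_k),x\rangle\to+\infty .$$

A subsequence therefore gives $(q,c)\in\mathcal P$ with $c\le\langle q,x\rangle$. Let $x$ tend to a regular boundary point $\bar x$ of $D$. We obtain $(q,c)\in\mathcal P$ with $\sigma_D(q)\le c\le\langle q,\bar x\rangle$. Thus $q$ is the unit normal at $\bar x$, and $c=\sigma_D(q)\le R$. Since $D$ is rounded and $\mathcal P$ is closed, every unit vector $q\in H$ admits $c\in[0,R]$ with $(q,c)\in\mathcal P$.

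Fix such a pair and a sequence $y_k$ defining it. If $\|y_k\|/\|F(y_k)\|$ is bounded, a subsequence gives the required element of $\mathcal K$. Otherwise, taking $\varepsilon_k=1/\|y_k\|$ along a subsequence gives $(d,0,0)\in\mathcal K$ with $\|d\|=1$ and

$$\langle q,d\rangle=\lim_k\frac{\langle F(y_k),y_k\rangle}{\|F(y_k)\|\,\|y_k\|}=0 .$$

By (3.8) and (3.7), $d=e_n$. Then $q_n=0$ and $F_n\le0$, which is the excluded case. Since $\mathcal K$ is a cone, Step 1 follows.

*Step 2. We have $\sup F_n=+\infty$.*

For each $u\in\mathbb R^{n-1}$, apply Step 1 to $q=(u,-1)$. Since $\langle q,d\rangle=0$, the resulting vector has the form $d=(\phi(u),\langle\phi(u),u\rangle)$. The inequality in (3.9) says exactly that $\phi:\mathbb R^{n-1}\to\mathbb R^{n-1}$ is monotone. By (3.8), the vector $w=\phi(u)$ satisfies

$$\langle u,\hat z\rangle-z_n+\big\langle w,\hat F(z)+F_n(z)u\big\rangle\le R(1+\|u\|),\quad\forall z\in\mathbb R^n. \tag{3.10}$$

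Let $\bar\phi$ be a maximal monotone extension of $\phi$. Then (3.10) holds for every $w\in\bar\phi(u)$. To see this, fix $z$, put $v=\hat F(z)+F_n(z)u$, and apply (3.10) to the pair $(u+tv,\phi(u+tv))$. For small $t>0$, the last term on the left is

$$(1+tF_n(z))\langle\phi(u+tv),v\rangle\ge(1+tF_n(z))\langle w,v\rangle .$$

Letting $t\downarrow0$ proves the assertion.

For each $\varepsilon>0$, Minty's theorem gives $u_\varepsilon$ with $-\varepsilon u_\varepsilon\in\bar\phi(u_\varepsilon)$. Comparison with $(0,\phi(0))$ shows that $\varepsilon\|u_\varepsilon\|\le\|\phi(0)\|$. Along some sequence $\varepsilon\downarrow0$, we therefore have

$$\frac{(u_\varepsilon,-1)}{1+\|u_\varepsilon\|}\to\bar q\ne0,\qquad\frac{\varepsilon u_\varepsilon}{1+\|u_\varepsilon\|}\to0,\qquad\frac{\varepsilon\|u_\varepsilon\|^2}{1+\|u_\varepsilon\|}\to m\in[0,\infty).$$

Insert $(u_\varepsilon,-\varepsilon u_\varepsilon)$ into (3.10) and divide by $1+\|u_\varepsilon\|$. In the limit,

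$$\langle\bar q,z\rangle\le R+mF_n(z),\quad\forall z\in\mathbb R^n.$$

Since $\bar q\neq0$, this forces $\sup F_n=+\infty$.

*Step 3. The dimension is even.*

By Steps 1 and 2, each vector $q$ in $E:=\{\pm e_1,\dots,\pm e_{n-1},-e_n\}$ occurs in a triple $(d(q),q,c(q))\in\mathcal K$. Adding (3.8) for $e_i$ and $-e_i$, where $i<n$, shows that $\langle d(e_i)+d(-e_i),F(\cdot)\rangle$ is bounded above. By (3.7) and Step 2, $d(-e_i)=-d(e_i)$. Hence there is a matrix $A$ with $Aq=d(q)$ for all $q\in E$.

Using both signs of $e_i$ in (3.9), we get $A_{ij}+A_{ji}=0$ for $i<n$ and all $j$. The equality in (3.9) for $q=-e_n$ gives $A_{nn}=0$. Thus $A$ is skew-symmetric.

If $n$ were odd, there would be a nonzero $q\in H$ with $Aq=0$. Write $q$ as a nonnegative combination of the vectors in $E$, and take the same combination of the inequalities (3.8). The result says that $\langle q,\cdot\rangle$ is bounded above on $\mathbb R^n$, a contradiction. □

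### 3.3 Classification

We can now state the main result.

**Theorem 3.10.** *Let $n\ge2$ and $X=\mathbb R^n$, and let $D\subseteq\mathbb R^n$ be nonempty, closed and convex. Then $D=\operatorname{dom}G$ for some continuous pseudo-monotone mapping that has a zero. Moreover, the following are equivalent:*

(a) *$D=\operatorname{dom}G$ for some continuous monotone mapping that has a zero;*

(b) *$D=\operatorname{cl}\operatorname{dom}G$ for some continuous monotone mapping that has a zero;*

(c) *$n$ is even, or $D$ is neither bounded nor a rounded half-tube.*

*Proof.* Clearly (a) implies (b). Theorems 3.7 and 3.9 show that (b) implies (c), and Theorems 3.3 and 3.4 show that (c) implies (a). If (c) fails, then $n$ is odd and $D$ contains no line. Theorem 3.5 then supplies a pseudo-monotone mapping. □

For $X=\mathbb R$ the only possible domain is $\mathbb R$. Indeed, if $F(0)=0$, then $yF(y)\ge0$, and so $F(y)(x-y)\le0$ whenever $|y|\ge|x|$.

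## 4 Solution Properties

We now examine the hypotheses of (R1)–(R3). Theorem 3.3 allows us to place the solution at a curved boundary point of the domain, where the subderivative formula can fail.

**Example 4.1.** Let $X=\mathbb R^2$ and $D=\{x\mid x_2\ge x_1^2\}$. Let $F=S^{-1}$ be the mapping of Theorem 3.3, and take $\bar x=0$. Then $e_1\in T_D(0)$. Since $G\ge0$ and $G(s,s^2)=O(s^2)$, we have $dG(0)(e_1)=0$.

For $a,t>0$, put $q=(a,-t)$ and $y=S(q)$. Then

$$\langle F(y),e_1\rangle=a,\qquad\langle F(y),\bar x-y\rangle=-h(q)\ge-\sigma_D(q)=-\frac{a^2}{4t}.$$

For each $a$, the last quantity tends to $0$ as $t\to\infty$. Hence $\pi(e_1)=+\infty$. Thus (2.1) cannot be deleted from (R1), even for a Lipschitz monotone mapping with a unique solution.

The hypotheses of (R2) and (R3) can be relaxed when the domain meets the interior of $X$. The next theorem gives two situations in which it must.

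**Theorem 4.2.** *Suppose that $\operatorname{int}X\ne\emptyset$, that $X^*$ is bounded, and that either $F$ is monotone on $X$ or $X$ contains no line. Then $\operatorname{int}X\cap\operatorname{dom}G\ne\emptyset$. Consequently:*

(i) *the BCQ holds on $X^*$;*

(ii) *the global error bound implies linear regularity of $\{X,L\}$ over $X$;*

(iii) *under the Slater condition, the converse of (ii) also holds.*

*Proof.* Assume $0\in X^*$. First let $F$ be monotone, and suppose that $\Omega\cap\operatorname{int}X=\emptyset$. Separation gives $q\ne0$ with $\sigma_\Omega(q)=0$ and $\langle q,\cdot\rangle\ge0$ on $X$. By Lemma 3.6(ii), some $d$ satisfies $\langle q,y\rangle+\langle d,p\rangle\le0$ on $\mathcal G$. Then $\langle d,p\rangle\le0$ on $\mathcal G$, so $d=0$ by Lemma 3.6(i). This gives $X\subseteq q^\perp$, a contradiction.

Next let $X$ contain no line. We may assume that $X$ is unbounded, since otherwise $G$ is finite everywhere. Choose $a$ with $\langle a,d\rangle>0$ on $X_\infty\setminus\{0\}$, and choose $\rho>\sigma_{X^*}(a)\ge0$. The section $\{x\in X\mid\langle a,x\rangle=\rho\}$ is compact and meets $\operatorname{int}X$. The VIP on this section has a solution $x$ [6, Corollary 2.2.5]. By the sum rule for normal cones, $F(x)=\lambda a-v$ with $\lambda\in\mathbb R$ and $v\in N_X(x)$. Since $G(0)=0$,

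$$0\le\langle F(x),x\rangle=\lambda\rho-\langle v,x\rangle\le\lambda\rho .$$

Also $\lambda\ne0$, because $x\notin X^*$. Hence $\langle F(x),d\rangle>0$ on $X_\infty\setminus\{0\}$, and the same holds at a nearby point $\bar x\in\operatorname{int}X$. As in the usual strict feasibility argument [6], the set $\{y\in X\mid\langle F(\bar x),y-\bar x\rangle\le0\}$ is compact. At all other points of $X$, pseudo-monotonicity gives $\langle F(y),\bar x-y\rangle\le0$. Therefore $G(\bar x)<+\infty$.

In both cases we have $\bar x\in\operatorname{dom}G$ and $r>0$ with $\bar x+r\mathbb B\subseteq X$. No hyperplane can then separate $X$ from $\operatorname{dom}G$, which proves (i). The remaining parts use the convex combination argument of Robinson [11].

For (ii), let $\alpha>0$ be an error bound constant. Take $x\in X$ and $z\in L$ with $\varepsilon:=\|x-z\|>0$. The point

$$w:=\frac{rz+\varepsilon\bar x}{r+\varepsilon}=\frac{rx+\varepsilon\big(\bar x+r(z-x)/\varepsilon\big)}{r+\varepsilon}$$

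lies in $X$ and satisfies $G(w)\le\varepsilon G(\bar x)/(r+\varepsilon)$. Let $x^*$ be its projection onto $X^*$. From $r(z-x^*)=(r+\varepsilon)(w-x^*)-\varepsilon(\bar x-x^*)$ we obtain

$$\operatorname{dist}(x,X^*)\le\varepsilon+\|z-x^*\|\le\Big(1+\frac{G(\bar x)}{\alpha r}+\frac1r\max_{y\in X^*}\|\bar x-y\|\Big)\varepsilon .$$

This is linear regularity.

For (iii), let $G(x_0)=-\eta<0$. For $x\in\Omega$, the point $(\eta x+G(x)x_0)/(\eta+G(x))$ lies in $L$. Hence

$$\beta\operatorname{dist}(x,X^*)\le\operatorname{dist}(x,L)\le\eta^{-1}\|x-x_0\|\,G(x).$$

This gives an error bound on the bounded set $X\cap(X^*+\mathbb B)$. It extends to every $x\in X$ by convexity of $G$ on the segment joining $x$ to its projection onto $X^*$. □

Theorem 4.2 needs neither differentiability nor polyhedrality. For a pseudo-monotone mapping on a half-space, however, both (2.2) and the equivalence in (R3) can fail.

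**Example 4.3.** Let $X=\{x\in\mathbb R^3\mid x_3\ge0\}$ and

$$F(y)=\lambda(y)\,(y_1-y_2,\ y_1,\ 1),\qquad\lambda(y):=1+\Big(y_1^2+\frac1{1+y_2^2}\Big)^{-1/2}.$$

This real-analytic mapping is a positive multiple of an affine monotone mapping, so it is pseudo-monotone on $\mathbb R^3$. We have

$$\langle F(y),x-y\rangle=\lambda(y)\big[(y_1-y_2)x_1+y_1x_2+x_3-y_1^2-y_3\big]. \tag{4.1}$$

Taking $y_1=y_3=0$ and $y_2\to\pm\infty$ shows that $G(x)=+\infty$ if $x_1\ne0$ or $x_3>0$. Since $\sup_{y_2}\lambda(y)=1+1/|y_1|$ for $y_1\neq0$, we get $G(0)=0$ and, for $s\ne0$,

$$G(se_2)=\sup_{0<t\le|s|}(1+t)(|s|-t).$$

This value is at least $|s|$, with equality for $|s|\le1$. Therefore

$$\Omega=\mathbb Re_2,\qquad X^*=\{0\},\qquad\alpha_{\max}=1 .$$

The Slater condition holds because $G(-e_3)\le-1$. The sign of the bracket in (4.1) gives

$$L=\{x\mid x_1=0,\ x_3\le-x_2^2/4\}.$$

Thus $\operatorname{dist}(se_2,L)\le s^2/4$, while $\operatorname{dist}(se_2,X^*)=|s|$. Linear regularity fails, although the global error bound holds and every hypothesis of (R3) except differentiability is satisfied.

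Furthermore, $G(0,s,-s^2/4)\le0$, and the choice $y=0$ gives $G(x)\ge2x_3$. Hence $dG(0)(\pm e_2)=0$. The right side of (2.2) is therefore $0$, whereas $\alpha_{\max}=1$. So the BCQ cannot be deleted from (R2).

Boundedness of $X^*$ is also needed in Theorem 4.2, even for an affine monotone mapping.

**Example 4.4.** Let $X=\{x\in\mathbb R^4\mid x_1\ge x_3^2,\ x_4\ge0\}$ and $F(x)=(x_2,-x_1,0,1)$. Then $G(x)=x_4$ if $x_1=0$ and $x_2\ge0$, and $G(x)=+\infty$ otherwise. Hence $X^*=\mathbb R_+e_2$, $\alpha_{\max}=1$, and the Slater condition holds. The hyperplane $\{x_1=0\}$ contains $\operatorname{dom}G$ and supports $X$, so the BCQ fails. The point $(s^2,0,s,0)\in X$ has distance $s^2$ from $L$ and distance at least $|s|$ from $X^*$. Thus linear regularity fails as well.

## 5 Conclusion

For solvable problems with a continuous mapping over $\mathbb R^n$, $n\ge2$, we have determined all closed effective domains of the dual gap function, in both the monotone and the pseudo-monotone class. The two answers differ only in odd dimensions, where monotonicity rules out bounded sets and rounded half-tubes. For domains that are not closed, our classification describes the closure only.

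The examples of Section 4 show that condition (2.1), the BCQ and differentiability cannot simply be removed from the results of [15]. Theorem 4.2 identifies a broad class of problems in which the last two are unnecessary.
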